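\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ss}{\mathcal{S}}

\title{Asymptotic Serializability of Stochastic Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Limit theorems for stochastic gradient descent (SGD) are usually extended to asynchronous implementations one at a time. We show that they can be extended all at once, and we determine exactly when. Consider Hogwild!\ with step sizes $\eta_t$, delays $\tau(t)$, inconsistent reads, and a scheduler that sees all past samples. If $\sum_t\eta_t^2\tau(t)^2<\infty$, then the tail of a bounded Hogwild!\ trajectory stays forever within $O(\eta_t\ln(1/\eta_t))$ of an exact run of serial SGD, at square-summable distance, with probability as close to one as we wish. We assume smooth realizations, a nonsingular noise covariance and regular step sizes. We need neither convexity, bounded gradients nor a noise density, so finite sums are covered. Every almost sure property and every limit law of SGD that is insensitive to such errors therefore holds for Hogwild!. The condition is also necessary, on every strongly convex problem with nonsingular noise. The same method proves saddle avoidance for $C^2$ objectives under finite variance, and couples nonconvex SGD with its diffusion approximation over an infinite horizon.
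\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:prob}
\min_{w\in\R^d}\{F(w)=\E[f(w;\xi)]\},
\end{equation}
in which each realization $f(\cdot;\xi)$ is smooth. Empirical risk minimization is the case where $\xi$ is uniform on $n$ values. The standard method for \eqref{eq:prob} is SGD \cite{RM}. Hogwild!\ \cite{Niu} lets several processors apply SGD steps to a shared vector without locks. Each gradient is then computed at a point that may miss some entries of the last $\tau$ updates.

Nguyen et al.\ \cite{Nguyen} analyzed both methods without a bound on the stochastic gradients. For strongly convex $F$ they made two observations. First, the leading term of their $O(1/t)$ bound for Hogwild!\ survives delays that grow like $\sqrt{t/\ln t}$. Second, SGD converges in mean square even when the classical condition $\sum_t\eta_t^2<\infty$ fails. The first observation suggests that, in the long run, Hogwild!\ behaves like SGD in every respect. We make this statement precise and show that it is governed by the condition
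\begin{equation}\label{eq:S}
\Ss:=\sum_{t=0}^\infty\eta_t^2\,\tau(t)^2<\infty .
\end{equation}
For $\eta_t\asymp1/t$, the boundary of \eqref{eq:S} is the delay scale $\sqrt{t/\ln t}$. For bounded delays, \eqref{eq:S} is the classical condition.

Earlier work compares the two methods one property at a time. Rates are compared in \cite{Mania,Leblond,Mishchenko}, and against an adaptive scheduler in \cite{Alistarh}. Almost sure convergence under growing delays is proved in \cite{Zhou}. The closest result in spirit is that of Duchi, Chaturapruek and R\'e \cite{Duchi}. They show that the central limit theorem for averaged SGD \cite{PJ} persists for convex problems when the delays have bounded moments of order above two. An execution can also be made exactly serial, but only by preventing conflicts \cite{Pan}.

There are two obstacles to a general comparison. If both methods use the same samples, their distance may grow like $\exp(L\sum_t\eta_t)$, and near a local maximum they may fall into different basins. One could instead compare their laws by a change of measure, as in Kakutani's theorem \cite{Kakutani}. But for a finite sum each SGD iterate has finitely many possible values, and a single stale read typically produces a value that SGD cannot take. The two laws are then singular.

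We overcome both by steering a serial run towards the asynchronous one, occasionally exchanging a sample for a better one. The general strategy, to control one process and pay for the control in relative entropy, comes from the theory of generalized couplings \cite{HMS,KS}. The exchange rule resembles online thinning \cite{Dwivedi}. What we add is a control that works for discrete noise and unstable dynamics, and whose cost matches \eqref{eq:S}.

\subsection{Contribution}

We give a framework for comparing stochastic gradient algorithms {\bf over an infinite horizon, without convexity and without a noise density}. It yields the following results.
\begin{itemize}
\item SGD with small square-summable gradient errors is shadowed for all time by an exact serial run, with an explicit failure probability (Theorem~\ref{thm:couple}). This gives a transfer principle for almost sure properties and limit laws (Theorem~\ref{thm:transfer}).
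\item Under \eqref{eq:S} the principle applies to Hogwild!, for every scheduler. For trajectories that remain in a compact region of nonsingular noise, the scheduler changes the law of the limit point by $O(\sqrt{\Ss})$ in total variation (Theorem~\ref{thm:hog}).
\item Condition \eqref{eq:S} is necessary and sufficient on each strongly convex problem with nonsingular noise at the optimum (Theorem~\ref{thm:iff}).
\item Two consequences concern serial SGD as well. Strict saddles of $C^2$ objectives are avoided under finite variance (Theorem~\ref{thm:saddle}), and the almost sure asymptotics of the approximating diffusion carry over to SGD (Theorem~\ref{thm:sde}).
\end{itemize}

\subsection{Organization}

Section~\ref{sec:frame} develops the framework and Section~\ref{sec:hog} applies it to Hogwild!. Section~\ref{sec:large} gives the converse. Section~\ref{sec:sde} treats the diffusion. The proofs are in the appendices.

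\section{New Framework for Comparing Perturbed and Serial SGD}\label{sec:frame}

Let $\xi$ have law $\pi$ on a standard Borel space, and let $g(w;\xi)$ be a measurable update direction with $\E[g(w;\xi)]=\nabla F(w)$. For SGD, $g=\nabla f$. The filtered gradients of \cite{Nguyen} are covered by treating the filter as part of $\xi$.

\begin{ass}[$L$-smooth]\label{ass:smooth}
We have $\E\|g(0;\xi)\|^2<\infty$, and $\|g(w;\xi)-g(w';\xi)\|\le L\|w-w'\|$ for all $w,w',\xi$.
\end{ass}

\begin{ass}[Regular step sizes]\label{ass:step}
There are a constant $A\ge1$ and a positive nonincreasing sequence $r_t$ such that, for all $t\ge0$,
\[
r_t/A\le\eta_t\le r_t,\qquad 1/r_{t+1}\le1/r_t+A .
\]
\end{ass}

Assumption~\ref{ass:step} implies $\sum_t\eta_t=\infty$. It holds whenever $\eta_t\asymp t^{-\alpha}$ with $0<\alpha\le1$, including the piecewise constant schedules of \cite{Nguyen}.

Let $\Sigma(w)$ be the covariance matrix of $g(w;\xi)$. It is continuous in $w$, so
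\[
U=\{w:\Sigma(w)\text{ is nonsingular}\}
\]
is open. We use nonsingularity in the following form.

\begin{lem}\label{lem:nd}
Let Assumption~\ref{ass:smooth} hold and let $K\subset U$ be compact. There are $c,G,q>0$ such that, for all $w\in K$ and all unit vectors $u$,
\begin{equation}\label{eq:nd}
\Pp\big(\langle u,\Delta\rangle\ge c,\ \|\Delta\|\le G\big)\ge q,\qquad \Delta=g(w;\tilde\xi)-g(w;\xi),
\end{equation}
where $\xi,\tilde\xi$ are independent with law $\pi$.
\end{lem}

A \emph{serial run from time $s$} is a sequence
\[
x_{t+1}=x_t-\eta_t\,g(x_t;\xi^\circ_t),\qquad t\ge s,
\]
whose samples are i.i.d.\ with law $\pi$ and independent of $x_s$.

A \emph{perturbed run} is a sequence $w_t$, adapted to a filtration $\F_t$, such that
\begin{equation}\label{eq:pert}
\|w_{t+1}-w_t+\eta_t\,g(w_t;\xi_t)\|\le\eta_t\beta_t .
\end{equation}
Here $\beta_t$ is $\F_t$-measurable. The sample $\xi_t$ has law $\pi$, is $\F_{t+1}$-measurable and is independent of $\F_t$. The error may point in any direction.

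\subsection{Coupling for All Time}

\begin{thm}\label{thm:couple}
Let Assumptions~\ref{ass:smooth} and \ref{ass:step} hold, and let \eqref{eq:nd} hold on $K$. Put
\[
Y=\max\{1,G^2/c\},\qquad C_K=176\,A(A+2L)\,Y/(qc).
\]
Let $w_t$ be a perturbed run, and let $T\in[s,\infty]$ be a stopping time with $w_t\in K$ for $s\le t<T$. Let $x_s$ be $\F_s$-measurable with $\|x_s-w_s\|\le r_s$, and define
\[
S=r_s+\E\sum_{s\le t<T}(r_t^2+\beta_t^2).
\]
Then, on an extension of the probability space, there is a serial run from $x_s$ such that with probability at least $1-C_K\sqrt S$,
\begin{equation}\label{eq:shadow}
\|x_t-w_t\|\le2Yr_t\ln(1/r_t)\ \text{ for all }s\le t<T,
\qquad\sum_{s\le t<T}\|x_t-w_t\|^2\le Y^2 .
\end{equation}
\end{thm}

The proof uses Algorithm~\ref{alg:shadow}, which is only a tool of analysis.

\begin{algorithm}[h]
\caption{Shadow run}\label{alg:shadow}
\begin{algorithmic}
\STATE {\bfseries Initialize:} $v_s=x_s$
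\FOR{$t=s,s+1,\dots$}
\STATE Put $z_t=v_t-w_t$, and choose $p_t\in[0,1]$ from the past.
\STATE Draw a spare sample $\tilde\xi_t$ and put $\Delta_t=g(w_t;\tilde\xi_t)-g(w_t;\xi_t)$.
\STATE If $\langle z_t,\Delta_t\rangle\ge c\|z_t\|$ and $\|\Delta_t\|\le G$, set $\xi'_t=\tilde\xi_t$ with probability $p_t$.
\STATE In all other cases set $\xi'_t=\xi_t$.
\STATE Update $v_{t+1}=v_t-\eta_t\,g(v_t;\xi'_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{rem}
Exchanges at rate $p_t$ pull $v_t$ towards $w_t$ by order $\eta_tp_t$, but cost only $p_t^2$ in relative entropy. A rate of order $r_t+\beta_t$ offsets both the errors and the instability of the dynamics. Infinitely many samples may be exchanged, yet the resulting sequence is close in total variation to an i.i.d.\ one.
\end{rem}

\subsection{Transfer With Probability One}

From now on $\eta_t\to0$. Runs from time $s$ are padded arbitrarily before $s$.

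\begin{defn}
Two sequences are \emph{close} if
\[
\sum_t\|x_t-w_t\|^2<\infty\quad\text{and}\quad\|x_t-w_t\|=O(\eta_t\ln(1/\eta_t)).
\]
A property (a Borel set of sequences) is \emph{robust} if two close sequences either both have it or both lack it. A run is \emph{serializable on an event $\Omega_0$} if, for every $\epsilon>0$, it can be coupled with a serial run from some time $s$ so that
$\Pp(\Omega_0\text{ holds and the runs are not close})\le\epsilon$.
\end{defn}

\begin{thm}[Transfer principle]\label{thm:transfer}
Let Assumptions~\ref{ass:smooth} and \ref{ass:step} hold, with $\sum_t\eta_t^2<\infty$. For a perturbed run, let $\Omega_0$ be the event that $\sum_t\beta_t^2<\infty$ and that $w_t$ is bounded with all accumulation points in $U$. Then the run is serializable on $\Omega_0$.

Moreover, suppose that a robust property holds with probability one (w.p.1) for serial runs from every time $s$ and from a dense set of starting points. Then the perturbed run has this property w.p.1 on $\Omega_0$.
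\end{thm}

\begin{rem}\label{rem:laws}
Robust properties include convergence, any Borel condition on the set of accumulation points, convergence of empirical averages, and laws of the iterated logarithm.

Limit laws transfer as well. Suppose that $\Pp(\Omega_0)=1$ and that statistics $\Phi_n$ satisfy $\Phi_n(x)-\Phi_n(w)\to0$ for close sequences. If $\Phi_n(x)$ has the same limit law for all serial runs, then letting $\epsilon\to0$ shows that $\Phi_n(w)$ has that limit law. This covers $(w_n-w_*)/\sqrt{\eta_n}$. It also covers $n^{-1/2}\sum_{t\le n}(w_t-w_*)$, because $n^{-1/2}\sum_{t\le n}\|z_t\|\to0$ for every square-summable sequence $z$.
\end{rem}

\begin{rem}
The principle is not tied to asynchrony. Consider heavy-ball momentum,
$w_{t+1}=w_t-(1-\vartheta)\eta_tg(w_t;\xi_t)+\vartheta(w_t-w_{t-1})$, with $0\le\vartheta<1$ and $w_{-1}=w_0$. The sequence $(w_t-\vartheta w_{t-1})/(1-\vartheta)$ satisfies \eqref{eq:pert} with $\beta_t=L\sum_{j<t}\vartheta^{t-j}\eta_j\|g(w_j;\xi_j)\|$. If $\sum_t\eta_t^2<\infty$, this is square-summable w.p.1 on bounded trajectories.
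\end{rem}

\subsection{Analysis without Convexity}

Theorem~\ref{thm:couple} allows the starting point to move by one step length. Thus a run can converge only to places that also attract its neighbors.

\begin{thm}\label{thm:saddle}
In the setting of Theorem~\ref{thm:transfer}, let $F$ be $C^2$ on $U$. Then, w.p.1 on $\Omega_0$, the run does not converge to any point at which $\nabla^2F$ has a negative eigenvalue.
\end{thm}

\begin{rem}
The classical results \cite{Pemantle,BD,RT} need noise only in unstable directions, and \cite{BD,RT} already allow square-summable errors. At a saddle they impose a H\"older-type or stronger condition on the Hessian. The corrected form of \cite{BD} given in \cite{RT} also uses a moment of order above two. Theorem~\ref{thm:saddle} needs neither, and the saddles need not be isolated. A different, pathwise approach is developed in \cite{Qiu}. Some noise is indispensable here: for $F(w)=([w]_1^2-[w]_2^2)/2$ with noise in the first entry only, a run started on the first axis never leaves it.
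\end{rem}

\section{Serializability of Hogwild!}\label{sec:hog}

\subsection{Recursion}

We use the model of inconsistent reads and writes from \cite{Nguyen}. Let $\tau(t)\ge1$ be integer-valued and nondecreasing, and read $t-\tau(t)$ as $0$ when it is negative. From a fixed $w_0$,
\begin{equation}\label{eq:hog}
w_{t+1}=w_t-\eta_t\,g(\hat w_t;\xi_t),\qquad
\hat w_t=w_t+\sum_{j=t-\tau(t)}^{t-1}\eta_j(I-M_{t,j})\,g(\hat w_j;\xi_j).
\end{equation}
The diagonal $0/1$ matrix $M_{t,j}$ records which entries of update $j$ are visible to iteration $t$. A \emph{scheduler} is any $\F_t$-measurable choice of these matrices. It may therefore use all earlier samples. As before, $\xi_t$ is independent of $\F_t$. Recursion \eqref{eq:hog} is a perturbed run with $\beta_t=L\|\hat w_t-w_t\|$.

\subsection{Analysis}

\begin{lem}\label{lem:read}
Let Assumptions~\ref{ass:smooth} and \ref{ass:step} hold, with $\eta_t\tau(t)\to0$. Let $T$ be the first time at which $w_t$ lies outside a compact set $K$, and let $\Gamma^2=\max_{w\in K}\E\|g(w;\xi)\|^2$. Then
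\[
\E\big[\|\hat w_t-w_t\|^2\mathbf 1_{\{t<T\}}\big]=O(r_t^2\tau(t)^2).
\]
If $(A+2L)r_t\tau(t)\le1/2$ for all $t$, the implied constant is at most $16\Gamma^2$.
\end{lem}

\begin{thm}\label{thm:hog}
Let Assumptions~\ref{ass:smooth} and \ref{ass:step} hold, with $\Ss<\infty$. For every scheduler the following statements hold.
\begin{enumerate}
\item[(a)] Hogwild!\ is serializable on the event that it is bounded with all accumulation points in $U$. The conclusions of Theorem~\ref{thm:transfer}, and of Theorem~\ref{thm:saddle} if $F$ is $C^2$ on $U$, hold on this event.
\item[(b)] Let $K\subset U$ be compact, and let $T$ and $\Gamma$ be as in Lemma~\ref{lem:read}. There is a serial run from $x_0=w_0$ for which \eqref{eq:shadow} holds with $s=0$, with probability at least $1-C\sqrt\Ss$. The constant $C$ depends only on $A,L,c,G,q,\Gamma$. In particular, for every Borel set $\mathcal B\subset\R^d$,
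\[
\big|\Pp(\lim w_t\in\mathcal B)-\Pp(\lim x_t\in\mathcal B)\big|\le C\sqrt\Ss+\Pp(T<\infty).
\]
\end{enumerate}
\end{thm}

\begin{rem}
Part (b) limits the influence of the scheduler on \emph{which} minimizer is found. For $\eta_t=1/(t+E)$ and a constant delay, the first term is $O(\tau/\sqrt E)$. The bound is uniform over $w_0\in K$, including points on the boundary between two basins. No sparsity is used.
\end{rem}

\section{Large Stepsizes and Large Delays}\label{sec:large}

We now turn to the strongly convex setting of \cite{Nguyen}. The realizations may still be nonconvex.

\begin{ass}[$\mu$-strongly convex]\label{ass:sc}
The function $F-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$. We write $w_*$ for the minimizer of $F$.
\end{ass}

\begin{lem}\label{lem:conv}
Let Assumptions~\ref{ass:smooth}, \ref{ass:step} and \ref{ass:sc} hold, with $\eta_t\tau(t)\to0$. For every scheduler, $w_t$ and $\hat w_t$ converge to $w_*$ in mean square. If $\Ss<\infty$, then also $w_t\to w_*$ w.p.1.
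\end{lem}

\begin{thm}[Necessary and sufficient condition]\label{thm:iff}
Let Assumptions~\ref{ass:smooth}, \ref{ass:step} and \ref{ass:sc} hold, with $\eta_t\to0$ and $\Sigma(w_*)$ nonsingular.
\begin{enumerate}
\item[(a)] If $\Ss<\infty$, then for every scheduler Hogwild!\ is serializable on the whole probability space.
\item[(b)] If $\Ss=\infty$, there are a scheduler and a robust property that has probability one for every serial run and probability zero for Hogwild!. Under every coupling with any serial run, $\sum_t\|x_t-w_t\|^2=\infty$ w.p.1.
\end{enumerate}
\end{thm}

\begin{rem}
For $\eta_t\asymp t^{-\alpha}$ and $\tau(t)\asymp t^a$, the condition reads $a<\alpha-1/2$. For $\eta_t\asymp1/t$, the delay $\sqrt{t/\ln t}$ just fails it, while $\sqrt{t/\ln t}/\ln\ln t$ satisfies it.

For $\tau\equiv1$ the condition is $\sum_t\eta_t^2<\infty$. This classical requirement is unnecessary for mean square convergence, but it is exactly what serializability needs. Note that part (b) does not assert divergence. The run we construct still converges in mean square.
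\end{rem}

\section{Diffusion Approximation for All Time}\label{sec:sde}

SGD is often modeled by the diffusion
\begin{equation}\label{eq:sde}
dX_u=-\eta_{\lfloor u\rfloor}\big(\nabla F(X_u)\,du+\Sigma(X_u)^{1/2}\,dB_u\big),
\end{equation}
where $B$ is a Brownian motion and $u$ counts iterations. The usual error bounds hold while $\sum_t\eta_t$ stays bounded \cite{Kurtz,LTE,Fontaine}, or for all time under strong convexity \cite{LW}. Steering removes both restrictions.

\begin{thm}\label{thm:sde}
Let Assumptions~\ref{ass:smooth} and \ref{ass:step} hold. Suppose that $U=\R^d$, that $\sup_\xi\|g(0;\xi)\|<\infty$, and that $\sum_t\eta_t^2\ln^2(1/\eta_t)<\infty$. Put $S'_s=\sum_{t\ge s}r_t^2\ln^2(1/r_t)$.

For every $R$ there are $C$ and $s_0$ with the following property. A serial run and the diffusion \eqref{eq:sde}, started from the same point at a time $s\ge s_0$, can be coupled so that with probability at least $1-C\sqrt{S'_s}$,
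\[
\|X_t-x_t\|\le Cr_t\ln(1/r_t)\quad\text{for all integers $t\ge s$ before $\|x_t\|$ first exceeds $R$.}
\]
Consequently, suppose that a robust property holds w.p.1 for the diffusion from every starting time and point. Then it holds w.p.1 on bounded trajectories of SGD, and also of Hogwild!\ if $\Ss<\infty$.
\end{thm}

The bound on $g(0;\xi)$ holds for every finite sum. The step size condition holds for $\eta_t\asymp t^{-\alpha}$ throughout the range $1/2<\alpha\le1$.

\section{Conclusion}

When $\sum_t\eta_t^2\tau(t)^2$ is finite, a lock-free execution eventually follows a serial one, and robust asymptotic statements need to be proved only for serial SGD. When the sum is infinite, some scheduler destroys this equivalence on every strongly convex problem of our class. The main restriction is the nonsingular covariance. For a finite sum with $g=\nabla f$ it requires $n>d$, and it makes our constants depend on the dimension. Degenerate noise remains open.

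\appendix

\section{Review of Useful Theorems}

Relative entropy is convex, satisfies the chain rule, and is at most the $\chi^2$ divergence. The next lemma combines Pinsker's inequality with maximal coupling.

\begin{lem}\label{lem:pinsker}
Let $(\alpha,\zeta)$ take values in a product of standard Borel spaces. Suppose that its law has relative entropy at most $\delta$ with respect to a law $\mathcal L$ with the same first marginal. On an extension there is $\zeta^\circ$ such that $(\alpha,\zeta^\circ)$ has law $\mathcal L$ and $\Pp(\zeta^\circ\ne\zeta)\le\sqrt{\delta/2}$.
\end{lem}

\begin{lem}[Exponential inequality]\label{lem:azuma}
Let $N$ be a real martingale started at $0$. Suppose that it has $n$ increments bounded by $a$, or that it is continuous with quadratic variation at most $na^2$. Then $\Pp(\sup|N|\ge a\sqrt{2ny})\le2e^{-y}$ for $y>0$.
\end{lem}

\begin{lem}[{\cite[Theorem 3 and Section 3]{Zaitsev}}]\label{lem:kmt}
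For all $d$ and $a\ge1$ there is $C$ with the following property. Let $\zeta_1,\dots,\zeta_n$ be independent centered vectors in $\R^d$ with $\|\zeta_j\|\le a$ and $\mathrm{Cov}(\zeta_j)\succeq I/a$. They can be coupled with independent centered Gaussian vectors $\zeta'_j$ of the same covariances so that, for all $y\ge0$,
\[
\Pp\Big(\max_{k\le n}\Big\|\sum_{j\le k}(\zeta_j-\zeta'_j)\Big\|>C(1+\ln n+y)\Big)\le e^{-y}.
\]
\end{lem}

\section{Proofs of Lemmas \ref{lem:nd}, \ref{lem:read} and \ref{lem:conv}}

\subsection{Proof of Lemma \ref{lem:nd}}

Fix $(w,u)$. The variable $\langle u,\Delta\rangle$ is symmetric and has positive variance. So for some $c,G>0$ the event $\{\langle u,\Delta\rangle\ge2c,\ \|\Delta\|\le G/2\}$ has positive probability. Since $\Delta$ is $2L$-Lipschitz in $w$, this event is contained in the event in \eqref{eq:nd} for all $(w',u')$ near $(w,u)$. Finitely many such neighborhoods cover the product of $K$ and the unit sphere. Take the smallest $c$, the largest $G$ and the smallest probability. \qed

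\subsection{Proof of Lemma \ref{lem:read}}

Put $h_t=\sum_{j=t-\tau(t)}^{t-1}\eta_j$. If $(A+2L)r_t\tau(t)\le1/2$, then every $j$ in this sum satisfies $1/r_j\ge1/r_t-A\tau(t)\ge1/(2r_t)$. Hence
\begin{equation}\label{eq:h}
h_t\le2r_t\tau(t),\qquad Lh_t\le1/2 .
\end{equation}
This holds for all $t$ from some $t_1$ on.

Let $m_t$ be the $L^2$ norm of $\|\hat w_t-w_t\|\mathbf 1_{\{t<T\}}$. By \eqref{eq:hog} and Minkowski's inequality,
\[
m_t\le\sum_{j=t-\tau(t)}^{t-1}\eta_j(\Gamma+Lm_j).
\]
In particular every $m_t$ is finite. Let $\Gamma'$ be the maximum of $\Gamma$ and the numbers $Lm_j$ with $j<t_1$. By induction, $m_t\le2\Gamma'h_t$ and $Lm_t\le\Gamma'$ for all $t\ge t_1$. Thus $m_t\le4\Gamma'r_t\tau(t)$. If $t_1=0$, then $\Gamma'=\Gamma$. \qed

\subsection{Proof of Lemma \ref{lem:conv}}

Let $u_t$ and $m_t$ be the $L^2$ norms of $w_t-w_*$ and $\hat w_t-w_t$. They are finite by induction. Put $\Gamma_*^2=\E\|g(w_*;\xi)\|^2$ and
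\[
\bar u_t=\max\{1,u_0,\dots,u_t\},\qquad a_t=\max_{j\le t}(\Gamma_*+Lu_j+Lm_j).
\]
The $L^2$ norm of $g(\hat w_t;\xi_t)$ is at most $a_t$, so $m_t\le h_ta_{t-1}$. By \eqref{eq:h}, for large $t$ we have $a_t\le\max\{a_{t-1},\Gamma_*+L\bar u_t+a_{t-1}/2\}$. Induction gives $a_t\le C\bar u_t$.

Strong convexity and Young's inequality give
\begin{equation}\label{eq:step}
\E[\|w_{t+1}-w_*\|^2\mid\F_t]\le(1-\mu\eta_t)\|w_t-w_*\|^2+W_t,
\end{equation}
where $W_t=\eta_tL^2\|\hat w_t-w_t\|^2/\mu+\eta_t^2\,\E[\|g(\hat w_t;\xi_t)\|^2\mid\F_t]$. Thus $\E W_t\le C\eta_t(h_t^2+\eta_t)\bar u_t^2$.

For large $t$ we have $\E W_t\le\mu\eta_t\bar u_t^2$ and $\mu\eta_t\le1$, so $u_{t+1}\le\bar u_t$. Hence $\bar u_t$ is bounded and $m_t\to0$. Now $u_{t+1}^2\le(1-\mu\eta_t)u_t^2+o(\eta_t)$ and $\sum_t\eta_t=\infty$, so $u_t\to0$.

If $\Ss<\infty$, then $\sum_t\E W_t<\infty$. The supermartingale convergence theorem applied to \eqref{eq:step} shows that $\|w_t-w_*\|^2$ converges w.p.1. Its limit is $0$ because $u_t\to0$. \qed

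\section{Analysis for Algorithm \ref{alg:shadow}}

\subsection{Proof of Theorem \ref{thm:couple}}

Put
\[
\Lambda=A+2L,\qquad\theta=\frac c{2A},\qquad b=\frac4{q\theta},\qquad C_0=11\,b\Lambda Y,
\]
so that $C_K=2C_0$. Since $c\le G$, we have $c\le Y$ and $bY\ge8A$. We may assume $2C_0\sqrt S<1$. This implies $Ar_s\le1$.

\paragraph{The control.}
Run Algorithm~\ref{alg:shadow} with independent spare samples and independent uniform variables for the coin flips. Let $\mathcal G_t$ be generated by $\F_t$ and the auxiliary variables used before step $t$. Define
\[
y_t=\|z_t\|/r_t,\qquad V_t=e^{y_t/Y},\qquad\rho_t=\Lambda r_t\max\{y_t,Y\}+2\beta_t .
\]
Let $\nu$ be the minimum of $T$ and the first $t\ge s$ with $b\rho_t>1$. Set
\[
p_t=b\rho_t\ \text{ if $t<\nu$ and $y_t\ge Y$},\qquad p_t=0\ \text{ otherwise}.
\]
Let $J_t$ be the indicator of an exchange at step $t$. By \eqref{eq:nd}, $\Pp(J_t=1\mid\mathcal G_t)\ge qp_t$.

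\paragraph{One step.}
Assumption~\ref{ass:smooth} and \eqref{eq:pert} give
\[
\|z_{t+1}\|\le\|z_t-\eta_tJ_t\Delta_t\|+\eta_t(L\|z_t\|+\beta_t).
\]
If $J_t=1$, then $\|z_t\|\ge Yr_t\ge\eta_tG^2/c\ge\eta_tc$. Therefore
\[
\|z_t-\eta_t\Delta_t\|^2\le\|z_t\|^2-2\eta_tc\|z_t\|+\eta_t^2G^2\le\|z_t\|^2-\eta_tc\|z_t\|\le(\|z_t\|-\eta_tc/2)^2 .
\]
Since $r_t/r_{t+1}\le1+Ar_t\le2$, we obtain
\begin{equation}\label{eq:y}
y_{t+1}\le(1+Ar_t)(y_t-\theta J_t+Lr_ty_t+\beta_t)\le y_t-\theta J_t+\rho_t .
\end{equation}

\paragraph{The potential.}
Let $t<\nu$ and $a_t=\rho_t/Y$, so that $\Lambda r_t\le a_t\le1/8$. Suppose first that $y_t\ge Y$. By \eqref{eq:y} and $1-e^{-\theta/Y}\ge\theta/(2Y)$,
\[
\E[V_{t+1}\mid\mathcal G_t]\le V_te^{a_t}\Big(1-\frac{qp_t\theta}{2Y}\Big)=V_te^{a_t}(1-2a_t)\le V_te^{-a_t}\le V_t(1-a_t/2).
\]
Suppose next that $y_t<Y$. Then $V_t<e$ and $a_t\le\Lambda r_t+2\beta_t$, and
\[
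V_{t+1}\le V_te^{a_t}\le V_t(1+3a_t/2)\le V_t(1-a_t/2)+6(\Lambda r_t+2\beta_t).
\]
Multiply by $r_t\ge r_{t+1}$ and use $\Lambda\ge1$. In both cases,
\[
\E[r_{t+1}V_{t+1}\mid\mathcal G_t]\le r_tV_t-\tfrac\Lambda2r_t^2V_t+12\Lambda(r_t^2+\beta_t^2).
\]
Sum up to $\min\{\nu,n\}$, use $V_s\le e$, and let $n\to\infty$. This gives
\[
\E\sum_{s\le t<\nu}r_t^2V_t\le24S .
\]

Let $\mathcal I=\{t:s\le t\le\nu,\ t<T\}$ and $W=\sum_{t\in\mathcal I}r_t^2V_t$. The possible extra term at $t=\nu$ is at most $e^{1/8}$ times the preceding term, or at most $er_s$ if $\nu=s$. Hence $\E W\le55S$.

Since $\max\{v,1\}^2\le e^v$ for $v\ge0$, we have $\rho_t^2\le2\Lambda^2Y^2r_t^2V_t+8\beta_t^2$. Thus
\begin{equation}\label{eq:cost}
\E\sum_{t\in\mathcal I}b^2\rho_t^2\le b^2(110\Lambda^2Y^2+8)S\le C_0^2S .
\end{equation}
By Markov's inequality, each of the events $\{\nu<T\}$ and $\{W>1\}$ has probability at most $C_0^2S$. Outside them, $\sum_{s\le t<T}r_t^2e^{y_t/Y}\le1$. Each term is then at most $1$, and $(y_t/Y)^2\le e^{y_t/Y}$. This proves both parts of \eqref{eq:shadow} with $v_t$ in place of $x_t$.

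\paragraph{Restoring the law of the samples.}
For a measurable set $\mathcal B$,
\[
\Pp(\xi'_t\in\mathcal B\mid\mathcal G_t)-\pi(\mathcal B)
=\Pp(\tilde\xi_t\in\mathcal B,J_t=1\mid\mathcal G_t)-\Pp(\xi_t\in\mathcal B,J_t=1\mid\mathcal G_t).
\]
Both terms on the right lie in $[0,p_t\pi(\mathcal B)]$. The conditional law of $\xi'_t$ therefore has a density in $[1-p_t,1+p_t]$ with respect to $\pi$. Its relative entropy is at most $p_t^2$.

By convexity, conditioning only on $(x_s,\xi'_s,\dots,\xi'_{t-1})$ does not increase the expected relative entropy. By the chain rule and \eqref{eq:cost}, the law of $(x_s,(\xi'_t)_{t\ge s})$ has relative entropy at most $C_0^2S$ with respect to $\mathrm{law}(x_s)\otimes\pi^{\otimes\mathbb N}$.

Lemma~\ref{lem:pinsker} gives i.i.d.\ samples $\xi^\circ_t$, independent of $x_s$, that agree with $\xi'_t$ for all $t$ outside an event of probability $C_0\sqrt{S/2}$. Let $x_t$ be the serial run driven by them. The total failure probability is at most $2C_0^2S+C_0\sqrt{S/2}\le2C_0\sqrt S$. \qed

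\subsection{Proof of Theorem \ref{thm:transfer}}

Exhaust $U$ by an increasing sequence of compact sets whose interiors cover $U$. On $\Omega_0$ the run eventually remains in one of them. So there is a compact $K\subset U$ such that
\[
\Pp(\Omega_0\text{ holds and }w_t\notin K\text{ infinitely often})\le\epsilon/3 .
\]
Choose $\delta>0$ with $C_K\sqrt{2\delta}\le\epsilon/3$. Let $T$ be the first $t\ge s$ such that $w_t\notin K$ or $\sum_{j=s}^t\beta_j^2>\delta$. For large $s$ we have $\Pp(\Omega_0\cap\{T<\infty\})\le2\epsilon/3$ and $S\le2\delta$. Theorem~\ref{thm:couple} now gives serializability.

For the second claim, enumerate a countable dense subset of the given starting points at time $s$. Let $x_s$ be its first element within distance $r_s$ of $w_s$. The resulting serial run has the property w.p.1. By robustness, the probability that $\Omega_0$ holds and $w$ lacks the property is at most $\epsilon$, which is arbitrary. \qed

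\subsection{Proof of Theorem \ref{thm:saddle}}

Not converging to a point of $U$ with a negative Hessian eigenvalue is a robust property. By Theorem~\ref{thm:transfer} it suffices to treat serial runs. By a countable covering, it then suffices to find, around each such point $\bar w$, an open ball $O$ in which no serial run stays forever with positive probability.

Let $H=\nabla^2F(\bar w)$. Let $\Pi$ be the orthogonal projection onto the sum of its negative eigenspaces, and let $\lambda\le L$ be the smallest modulus of a negative eigenvalue. Put
\[
Q(z)=\|\Pi z\|^2-\|z-\Pi z\|^2,\qquad\chi(z)=Q(z)/\|z\|^2,\qquad\chi_0=\lambda/(4L).
\]
If $Q(z)\ge0$, then $-\langle\nabla Q(z),Hz\rangle\ge2\lambda\|\Pi z\|^2\ge\lambda\|z\|^2$. Also $\|\nabla Q(z)\|=2\|z\|$.

Choose an open ball $O'\subset U$ centered at $\bar w$ on which $\|\nabla^2F-H\|\le\lambda/4$. Let $O$ be the concentric ball of half the radius. For $x,x'\in O'$ and $z=x'-x$ with $Q(z)\ge0$,
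\begin{equation}\label{eq:cone}
-\langle\nabla Q(z),\nabla F(x')-\nabla F(x)\rangle\ge\lambda\|z\|^2/2 .
\end{equation}
Fix a unit vector $v$ in the range of $\Pi$. Below, $o(1)$ refers to $s\to\infty$.

\paragraph{Neighbors separate.}
Drive two runs $x_t,x'_t$ with the same samples, starting at time $s$ from $x\in O$ and $x+r_sv$. Their difference $z_t=x'_t-x_t$ satisfies $\|z_{t+1}-z_t\|\le L\eta_t\|z_t\|$. Let $\nu$ be the first time at which one run leaves $O'$ or $\chi(z_t)<\chi_0/2$.

On the cone $\{\chi\ge\chi_0/4\}$, both $\phi=\chi$ and $\phi=\ln Q$ have gradient $O(\|z\|^{-1})$ and Hessian $O(\|z\|^{-2})$. So for large $s$ and $s\le t<\nu$,
\[
\phi(z_{t+1})-\phi(z_t)=\eta_td_t+N_t+O(\eta_t^2),\qquad
d_t=-\langle\nabla\phi(z_t),\nabla F(x'_t)-\nabla F(x_t)\rangle,
\]
where $N_t=O(\eta_t)$ is a martingale difference. We apply Doob's inequality and $\sum_t\eta_t^2<\infty$. With probability $1-o(1)$, uniformly in $x$, the terms $N_t+O(\eta_t^2)$ sum to at most $\chi_0/8$ in modulus over every interval before $\nu$, for both choices of $\phi$. Work on this event.

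For $\phi=\chi$, \eqref{eq:cone} gives $d_t\ge\lambda/2-2L\chi(z_t)$, which is nonnegative when $\chi(z_t)\le\chi_0$. We have $\chi(z_s)=1$, and one step changes $\chi$ by at most $\chi_0/8$ when $s$ is large. Summing from the last crossing of the level $\chi_0$ gives $\chi(z_t)\ge3\chi_0/4$ for all finite $t\le\nu$.

For $\phi=\ln Q$, \eqref{eq:cone} gives $d_t\ge\lambda/2$. If $\nu=\infty$, then $Q(z_t)\to\infty$, which is impossible inside $O'$. Hence one of the two runs leaves $O'$ with probability $1-o(1)$.

\paragraph{Neighbors share their fate.}
Suppose that some serial run stays in $O$ forever with positive probability. By L\'evy's zero--one law and the Markov property, there are times $s\to\infty$ and points $x=x(s)\in O$ from which the run stays in $O$ with probability $1-o(1)$.

Apply Theorem~\ref{thm:couple} to this run, with $\beta_t=0$, $K=\overline O$, $T$ the exit time from $O$, and starting point $x+r_sv$. It shows that a serial run from $x+r_sv$ stays in $O'$ with probability $1-o(1)$. These two statements concern marginal laws only. So both runs stay in $O'$ with probability $1-o(1)$ also when they share their samples. This is a contradiction. \qed

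\section{Analysis for Hogwild!}

\subsection{Proof of Theorem \ref{thm:hog}}

(a) We have $\sum_t\eta_t^2\le\Ss$. Lemma~\ref{lem:read}, applied to balls of integer radius, shows that $\sum_t\beta_t^2<\infty$ w.p.1 on bounded trajectories. So Theorems~\ref{thm:transfer} and \ref{thm:saddle} apply.

(b) If $(A+2L)r_t\tau(t)>1/2$ for some $t$, the claim is trivial for $C\ge2A(A+2L)$. Otherwise the explicit bound of Lemma~\ref{lem:read} holds. Also $r_0=\sum_t(r_t-r_{t+1})\le A\sum_tr_t^2$. Hence
\[
S\le A^2(A+1+16L^2\Gamma^2)\,\Ss,
\]
and Theorem~\ref{thm:couple} applies with $s=0$. If \eqref{eq:shadow} holds and $T=\infty$, then $x_t-w_t\to0$. This gives the last inequality. \qed

\subsection{Blocks}\label{app:blocks}

The two remaining proofs use the same partition of time. Fix $t_0$ with $Ar_{t_0}\le1/3$ and put
\[
\gamma_k=r_{t_k},\qquad n_k=\lfloor1/(A\gamma_k)\rfloor,\qquad t_{k+1}=t_k+n_k,\qquad I_k=\{t_k,\dots,t_{k+1}-1\}.
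\]
Assumption~\ref{ass:step} gives
\begin{equation}\label{eq:blocks}
\frac{\gamma_k}2\le r_t\le\gamma_k\ \ (t_k\le t\le t_{k+1}),\qquad
\frac1{2A}\le n_k\gamma_k\le1,\qquad
\frac1{4A^2}\le\Theta_k:=\sum_{t\in I_k}\eta_t\le1 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:iff}}

Part (a) follows from Lemma~\ref{lem:conv} and Theorem~\ref{thm:hog}(a), since $w_*\in U$. We prove (b).

\paragraph{The scheduler.}
By \eqref{eq:blocks} and the monotonicity of $\tau$,
\[
\sum_{t\in I_k}\eta_t^2\tau(t)^2\le2\gamma_{k+1}\tau(t_{k+1})^2 .
\]
So $\sum_k\gamma_k\tau(t_k)^2=\infty$. Put $\tau_k=\min\{\tau(t_k),\lceil\gamma_k^{-1/2}\rceil\}$. Then $\min\{1,\gamma_k\tau(t_k)^2\}\le\gamma_k\tau_k^2\le4$, and therefore
\[
s_n:=\sum_{k<n}\gamma_k\tau_k^2\to\infty .
\]

Write $[\cdot]_1$ for the first entry and $g_j=g(\hat w_j;\xi_j)$. Before $t_0$ the scheduler hides nothing. At a time $t\in I_k$ it hides the first entry of each of the last $\tau_k$ updates for which $[g_j]_1>0$, and nothing else. Thus $\hat w_t$ differs from $w_t$ only in its first entry, which is larger by
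\[
e_t=\sum_{j=t-\tau_k}^{t-1}\eta_j\max\{[g_j]_1,0\}.
\]
Since $\gamma_k\tau_k\to0$, Lemma~\ref{lem:conv} applies with this smaller delay. So $\hat w_t\to w_*$ in mean square.

\paragraph{The test.}
For $t_k\le t\le t_{k+1}$ let $\phi_t=\tau_k\min\{t-t_k,\,t_{k+1}-t\}/n_k$. For any sequence $x$ define
\[
\Phi_n(x)=\frac1{s_n}\sum_{t=t_0}^{t_n-1}\phi_t\,[x_t-x_{t+1}-\eta_t\nabla F(x_t)]_1 .
\]
On $I_k$ we have $|\phi_{t+1}-\phi_t|\le2A\gamma_k\tau_k$ and $\phi_t\eta_t\le\gamma_k\tau_k$. Hence
\begin{equation}\label{eq:weights}
\sum_{t=t_0}^{t_n-1}\big((\phi_{t+1}-\phi_t)^2+\phi_t^2\eta_t^2\big)\le Cs_n .
\end{equation}
Choose an infinite set $\mathcal N$ of indices with $\sum_{n\in\mathcal N}1/s_n<\infty$. Our property is that $\Phi_n\to0$ along $\mathcal N$.

Since $\phi_{t_0}=\phi_{t_n}=0$, summation by parts, \eqref{eq:weights} and the Cauchy--Schwarz inequality give
\[
|\Phi_n(x)-\Phi_n(x')|\le Cs_n^{-1/2}\Big(\sum_t\|x_t-x'_t\|^2\Big)^{1/2}.
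\]
So the property is invariant under all square-summable changes. In particular it is robust.

\paragraph{Serial runs pass.}
Condition on the starting point. By Lemma~\ref{lem:conv} with nothing hidden, the run is bounded in mean square. Up to finitely many terms, $s_n\Phi_n(x)$ is a sum of the martingale differences $\phi_t\eta_t[g(x_t;\xi^\circ_t)-\nabla F(x_t)]_1$. This sum has variance $O(s_n)$ by \eqref{eq:weights}. Chebyshev's inequality and the Borel--Cantelli lemma give $\Phi_n(x)\to0$ along $\mathcal N$ w.p.1.

\paragraph{Hogwild!\ fails.}
Strong convexity gives $[\nabla F(\hat w_t)-\nabla F(w_t)]_1\ge\mu e_t$. The martingale terms are handled as above, so
\[
\Phi_n(w)\ge\frac\mu{s_n}\sum_{t=t_0}^{t_n-1}\phi_t\eta_te_t+o_{\Pp}(1).
\]
Choose $k_0$ such that $\tau_k\le n_k/4$ and $n_k\ge8$ for $k\ge k_0$. Let $I'_k=\{j:n_k/4\le j-t_k\le n_k/2\}$. If $j\in I'_k$, then each $t$ with $j<t\le j+\tau_k$ lies in $I_k$ and has $\phi_t\ge\tau_k/4$. By \eqref{eq:blocks},
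\[
\sum_{t=t_0}^{t_n-1}\phi_t\eta_te_t\ge\frac1{16A^2}\sum_{k_0\le k<n}\ \sum_{j\in I'_k}\gamma_k^2\tau_k^2\,\psi(g_j),
\qquad\psi(v)=\min\{1,\max\{[v]_1,0\}\}.
\]
The weights $\gamma_k^2\tau_k^2$ are bounded, and their total is of exact order $s_n$.

The variables $\psi(g(w_*;\xi_j))$ are i.i.d.\ and bounded. Their mean $\bar\psi$ is positive, because $[g(w_*;\xi)]_1$ is centered with positive variance. Moreover
\[
\E|\psi(g_j)-\psi(g(w_*;\xi_j))|\le L\,\E\|\hat w_j-w_*\|\to0 .
\]
So the weighted average of the $\psi(g_j)$ tends to $\bar\psi$ in probability. It follows that $\Pp(\Phi_n(w)\ge c_1)\to1$ for some $c_1>0$. The property therefore has probability zero for Hogwild!. Its invariance under square-summable changes gives the last claim of (b). \qed

\section{Analysis for the Diffusion}

We prove Theorem~\ref{thm:sde}. Compose $g(\cdot;\xi)$ with the projection onto the ball of radius $R+1$. This changes neither process until it leaves that ball. Write $\bar g$ for the mean of the new $g$, put $\zeta=g-\bar g$, and let $\sigma$ be the square root of its covariance. Now $g$, $\bar g$ and $\sigma$ are bounded and Lipschitz, and $\sigma^{-1}$ is bounded.

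Use the blocks of Appendix~\ref{app:blocks} with $t_0=s$. Put $\ell_k=\ln(1/\gamma_k)$ and write $\eta_u=\eta_{\lfloor u\rfloor}$. Constants do not depend on $s$, on $k$ or on the starting point.

\paragraph{One block.}
Start a serial run $x_t$ and a diffusion $\tilde X_u$ from the same point $x$ at time $t_k$. Call an event \emph{likely} if it has probability at least $1-C\gamma_k$. We construct a coupling under which it is likely that
\begin{equation}\label{eq:local}
\sup_{t_k\le u\le t_{k+1}}\|\tilde X_u-x_{\lfloor u\rfloor}\|\le\epsilon_k:=C_1\gamma_k\ell_k .
\end{equation}

Round $x$ to the grid $\gamma_k\mathbb Z^d$. From the rounded point run the noiseless recursion $\bar x_{t+1}=\bar x_t-\eta_t\bar g(\bar x_t)$. Lemma~\ref{lem:kmt} applies to the independent vectors $(\eta_t/\gamma_k)\zeta(\bar x_t;\xi^\circ_t)$, $t\in I_k$. Draw the samples $\xi^\circ_t$ conditionally on these vectors. Complete the standardized Gaussian vectors to a Brownian motion $B$ by independent bridges. It is then likely that
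\begin{equation}\label{eq:kmt}
\max_t\Big\|\sum_{j=t_k}^{t-1}\eta_j\zeta(\bar x_j;\xi^\circ_j)-\int_{t_k}^t\eta_u\sigma(\bar x_{\lfloor u\rfloor})\,dB_u\Big\|\le C\gamma_k\ell_k .
\end{equation}
The coupling depends on $x$ only through the grid point, hence measurably.

By Lemma~\ref{lem:azuma}, a martingale on the block whose increments, or diffusion coefficient, are bounded by $a$ likely stays within $Ca\sqrt{\ell_k/\gamma_k}$. Take $a=C\gamma_k$ and apply Gronwall's inequality with $\Theta_k\le1$. This shows that both processes likely stay within $C\sqrt{\gamma_k\ell_k}$ of $\bar x$.

Stop each process when its bound fails, and apply the lemma again with $a=C\gamma_k\sqrt{\gamma_k\ell_k}$. It is then likely that both
\[
\sum_{j=t_k}^{t-1}\eta_j\big(\zeta(x_j;\xi^\circ_j)-\zeta(\bar x_j;\xi^\circ_j)\big)
\quad\text{and}\quad
\int_{t_k}^t\eta_u\big(\sigma(\tilde X_u)-\sigma(\bar x_{\lfloor u\rfloor})\big)\,dB_u
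\]
stay within $C\gamma_k\ell_k$. A union bound over unit intervals shows that likely $\|\tilde X_u-\tilde X_{\lfloor u\rfloor}\|\le C\gamma_k\ell_k$ throughout the block. Each of these martingale estimates concerns one marginal only, so the coupling need not be adapted.

Subtract the two recursions and use \eqref{eq:kmt}. For integer $t$ this gives
\[
\|\tilde X_t-x_t\|\le C\gamma_k\ell_k+L\sum_{j=t_k}^{t-1}\eta_j\|\tilde X_j-x_j\| .
\]
Gronwall's inequality proves \eqref{eq:local}.

\paragraph{Joining the blocks.}
Apply this construction block after block, restarting $\tilde X$ from $x_{t_k}$ each time. Given the earlier blocks, the new samples are i.i.d.\ and the new increments of $B$ are Brownian. So $x_t$ is a serial run. Also, $B$ is a Brownian motion in the filtration generated by its own past and the samples of completed blocks. The process $\tilde X$ is adapted to this filtration.

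Define a continuous process by $X_s=x_s$ and
\[
dX_u=-\eta_u\big(\bar g(X_u)\,du+\sigma(X_u)(dB_u+\kappa_u\,du)\big),
\]
where, on block $k$,
\[
\sigma(X_u)\kappa_u=\bar g(\tilde X_u)-\bar g(X_u)+(X_{t_k}-x_{t_k})/\Theta_k .
\]
On that block,
\[
X_u-\tilde X_u=\Big(1-\frac1{\Theta_k}\int_{t_k}^u\eta_v\,dv\Big)(X_{t_k}-x_{t_k})-N_u,
\qquad N_u=\int_{t_k}^u\eta_v\big(\sigma(X_v)-\sigma(\tilde X_v)\big)dB_v .
\]
Declare failure when $\|N_u\|$ reaches $\epsilon_k$, or at the end of a block in which \eqref{eq:local} is violated. After failure set $\kappa=0$.

The first term above vanishes at the end of each block. So, before failure, $\|X_{t_k}-x_{t_k}\|\le2\epsilon_{k-1}\le4\epsilon_k$ for $k\ge1$, and this distance is $0$ for $k=0$. Consequently, on block $k$ and before failure,
\[
\|X_u-\tilde X_u\|\le5\epsilon_k,\qquad\|X_u-x_{\lfloor u\rfloor}\|\le6\epsilon_k,\qquad\|\kappa_u\|\le C\epsilon_k .
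\]
The stopped martingale $N$ has second moment at most $C\gamma_k\epsilon_k^2$. Failure therefore first occurs in block $k$ with probability at most $C\gamma_k$. By \eqref{eq:blocks},
\[
\Pp(\text{failure})\le C\sum_k\gamma_k\le CS'_s,\qquad
\int_s^\infty\|\kappa_u\|^2du\le C\sum_kn_k\epsilon_k^2\le CS'_s .
\]

By Girsanov's theorem, the law of $B+\int\kappa_u\,du$ has relative entropy at most $CS'_s$ with respect to Wiener measure. By Lemma~\ref{lem:pinsker}, this process equals an exact Brownian motion outside an event of probability $C\sqrt{S'_s}$. When it does, $X$ equals the strong solution driven by that Brownian motion.

For $s_0$ large we have $6\epsilon_k<1$. So, without failure, $X$ remains in the ball of radius $R+1$ as long as $\|x_t\|\le R$, and the projection has no effect. This proves the coupling.

\paragraph{The consequence.}
Suppose that a robust property holds w.p.1 for the diffusion from every start. On the coupling event, a serial run that remains in the ball of radius $R$ is close to the diffusion. Apply the Markov property at time $s$. Any serial run then remains in that ball and lacks the property with probability at most $C\sqrt{S'_s}$.

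Let $s\to\infty$ and then $R\to\infty$. Every serial run is, w.p.1, either unbounded or has the property. This alternative is itself robust, so Theorem~\ref{thm:hog}(a) transfers it to Hogwild!. \qed

\end{document}
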